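# Superexponential burn-in for adaptive, delayed-acceptance MCMC with a nearest-neighbour surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherlock, Golightly and Henderson proposed a delayed-acceptance Metropolis–Hastings algorithm whose surrogate is a weighted average of the $k$ nearest earlier evaluations of the target, and gave conditions for its ergodicity. We show that these conditions permit a burn-in that is superexponential in the dimension $d$, even for a standard Gaussian target and a chain started in stationarity.

We take $k\ge2$, random walk proposals with variance proportional to $1/d$, any non-zero periodic sequence of adaptation probabilities, and no merging of stored points. For all proposal scales outside a discrete set there is a $\kappa>0$ such that the burn-in lies between $(\kappa d)^{d/2}$ and $d^{5d}$, for every training set of at most $(\kappa d)^{d/2}$ points. With a frozen surrogate, $O(d^2\log d)$ iterations suffice. The result holds when the surrogate value at the current point is recomputed. It also holds when that value is cached, provided that the delayed-acceptance kernel has the larger scale. Outside a countable set of scales, a lower bound of $d^{(1/2-o(1))d}$ persists for a suitable sequence of adaptation probabilities that tends to zero.

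The cause is a systematic drift in the log-density, which we identify through a limit of the algorithm in infinite dimensions. For the recomputed version with equal, large scales we find the inflated variance that the algorithm reports.

*Keywords:* Adaptive MCMC; delayed acceptance; surrogate; nearest neighbours; lower bound; high dimension.

## 1 Introduction

When a posterior density is costly to evaluate, proposals can be screened with a cheap surrogate. The delayed-acceptance algorithm of Christen and Fox (2005) does this while preserving the posterior, whatever the quality of the surrogate. It is therefore tempting to learn the surrogate during the run, in the expectation that a poor surrogate can cost efficiency but not accuracy.

Sherlock, Golightly and Henderson (2017), henceforth SGH, learn it as an inverse-distance-weighted average over the $k$ nearest evaluated points. After the $i$th evaluation, the points awaiting inclusion are added with probability $p_i$. Their Theorem 1 gives ergodicity under a minorisation condition when $p_i\to0$. Their Theorem 3 allows an update after every second evaluation when the state space is a bounded box and stored points are not merged. In their experiments, in up to ten dimensions, more frequent updates gave larger effective sample sizes.

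In this paper we ask how far these theorems can be made quantitative. We study a favourable case: the target is Gaussian, the preconditioning is exact and the chain may start in stationarity. Every fixed surrogate then gives a kernel that mixes in $O(d^2\log d)$ iterations. Nevertheless, for $k\ge2$, periodic $(p_i)$, no merging and all proposal scales outside a discrete set, the adaptive algorithm needs $\exp\{\Theta(d\log d)\}$ iterations. Over runs of length $n$, with $d\ll n\le(\kappa d)^{d/2}$, almost all of its output lies in a set of exponentially small posterior probability. The lower bound survives truncation to a box, and a version of it holds for a sequence $p_i\to0$. Thus the hypotheses of neither theorem of SGH imply a burn-in of $e^{O(d)}$, even for truncated Gaussians.

Adaptation is known to be able to destroy ergodicity (Roberts and Rosenthal, 2007), or to make convergence very slow when the containment condition fails (Łatuszyński and Rosenthal, 2014). Quantitative lower bounds have been obtained from multimodality (Schmidler and Woodard, 2010), from the tails of the target (Brown and Rosenthal, 2024), and from the slow convergence of an auxiliary empirical measure (Atchadé and Wang, 2015). Bandeira et al. (2023) prove exponential lower bounds for cold-started, non-adaptive chains on certain unimodal posteriors. Our example has none of these features, and the delay is produced by the adaptation alone.

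Surrogates that are refined locally during the run are also analysed by Conrad et al. (2016) and Davis et al. (2022), for algorithms without an exact second stage. The need for care when learning from the current state is familiar: Holden et al. (2009) exclude it from the history that defines their proposal. Our contribution is to determine the effect of such learning as the dimension grows.

The closest high-dimensional analysis is that of Sherlock, Thiery and Golightly (2021), who treat a fixed surrogate in stationarity. We use the scaling of Roberts et al. (1997) and, like Christensen et al. (2005), follow $\|\theta\|^2/d$ out of stationarity. The new difficulty is that the increments depend on the whole history. We show that in high dimension only the recent history matters, that it has a limiting description with regeneration times, and that this description remains valid for superexponentially long.

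Section 2 specifies the algorithm. Section 3 describes its limit and states the main results. Section 4 evaluates the resulting error in one regime, and Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2 The adaptive $k$-nearest neighbour algorithm

### 2.1 Target and surrogate

Let $\pi$ be the $N(0,I_d)$ density. For a chain $(\theta_t)$ write
$$H_t=\tfrac12\|\theta_t\|^2,\qquad s_t=\|\theta_t\|^2/d .$$
We call $H_t$ the *energy*. Under $\pi$, the probability that $\|\theta\|^2/d$ differs from $1$ by more than a fixed amount is exponentially small in $d$.

The algorithm keeps a finite *store* of at least $k$ points and a finite *queue*. A point in either is *known*. If $v_1,\dots,v_k$ are the stored points nearest to $y$, with ties broken by any fixed measurable rule, the surrogate is
$$h(y)=\frac{\sum_{j=1}^k\pi(v_j)/\|y-v_j\|}{\sum_{j=1}^k1/\|y-v_j\|},\tag{1}$$
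with $h(y)=\pi(y)$ when $y$ is stored. SGH hold the store in a KD-tree, which affects only the cost of computing (1). As in their Theorem 3, we do not merge nearby points.

### 2.2 Adaptive, delayed-acceptance random walk Metropolis

Fix $k\ge2$, a mixture probability $\beta\in(0,1)$, a scale $\ell>0$ and a scale ratio $\xi\ge1$. None of these depends on $d$. Put $\lambda=\ell/\sqrt d$ and
$$\alpha(u,z)=(1\wedge e^u)(1\wedge e^{z-u}).$$
The following is Algorithm 1 of SGH, with one uniform variable serving both stages.

**Algorithm 1** (iteration $t$).

1. With probability $\beta$ the iteration is *fixed* and $a_t=1$. Otherwise it is *delayed* and $a_t=\xi$.
2. Propose $\theta_t^*=\theta_{t-1}+\lambda a_tZ_t$, where $Z_t\sim N(0,I_d)$. Let $\Delta_t=\log\{\pi(\theta_t^*)/\pi(\theta_{t-1})\}$.
3. Set $u_t=0$ if the iteration is fixed, and $u_t=\log\{h(\theta^*_t)/h^\circ\}$ if it is delayed. Here $h^\circ$ is the surrogate value at the current point.
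4. Draw $U_t$ uniformly on $(0,1)$. The proposal is *evaluated* if $U_t\le1\wedge e^{u_t}$, and *accepted* if $U_t\le\alpha(u_t,\Delta_t)$. Set $\theta_t=\theta_t^*$ on acceptance and $\theta_t=\theta_{t-1}$ otherwise.
5. If the proposal was evaluated, add it to the queue and increase the counter $i$ by one. Then, with probability $p_i$, *transfer* the whole queue to the store.

There are two natural choices of $h^\circ$. In the *recomputed* version, $h^\circ=h(\theta_{t-1})$ is found from the present store. In the *cached* version, $h^\circ$ is the value that $h$ had at the current point when that point was proposed, by either kernel. Its initial value is any positive number.

**Assumption 1.** The sequence $(p_i)$ has a period $b$, does not depend on $d$, and has $p_{i_*}>0$ for some $i_*$.

This includes a constant probability, updates in batches of any fixed size, and the alternating sequence in Theorem 3 of SGH.

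**Assumption 2.** Either $h^\circ$ is recomputed, or $h^\circ$ is cached and $\xi>1$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the fixed parameters, but not on $d$, the iteration number or the initial state. Statements involving $d$ hold for all sufficiently large $d$.

### 2.3 Frozen surrogates

Let $P_h$ be the Markov kernel given by Steps 1–4 when $h$ is a fixed positive measurable function and $h^\circ=h(\theta_{t-1})$. The following benchmark is a simple consequence of the spectral gap bound of Andrieu et al. (2024).

**Proposition 1.** *For each $S<\infty$ there is a $C$, not depending on $h$, such that $\|P_h^n(\theta,\cdot)-\pi\|_{TV}\le e^{-d}$ whenever $\|\theta\|^2\le Sd$ and $n\ge Cd^2\log d$.*

## 3 Behaviour in high dimension

### 3.1 The limit chain

A fixed number of independent Gaussian vectors in high dimension are nearly orthogonal and of nearly equal length (see Hall et al., 2005). This suggests running Algorithm 1 in a Hilbert space, with a new orthonormal direction $e_t$ at each iteration.

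Fix $s\ge0$. From its current point $x_{t-1}$ the *limit chain* proposes $y_t=x_{t-1}+a_te_t$. The proposal is given the density value
$$\pi(y_t)=\pi(x_{t-1})e^{\Delta_t},\qquad \Delta_t=a_t\ell\sqrt s\,\zeta_t-\tfrac12a_t^2\ell^2,\tag{2}$$
where the $\zeta_t$ are independent $N(0,1)$ variables.

Distances can now tie. Let $(G_{tj})$ be a symmetric array, independent of the other random inputs, with independent entries $G_{tt}\sim N(0,2)$ and $G_{tj}\sim N(0,1)$ for $t<j$. Put
$$Q(w)=\sum_{t,j}G_{tj}w_tw_j.$$
Among stored points $v$ equidistant from $y$, those with smaller $Q(y-v)$ count as nearer. Everything else is as in Algorithm 1.

For either chain, a *run* is a string of $k+1$ consecutive iterations, all fixed and accepted, the $k$th of which brings the counter to $i_*$ modulo $b$ and ends with a transfer. We start the limit chain at the end of a run. That is, it begins at the origin, with density value $1$, no known points and counter congruent to $i_*-k$, and we condition on iterations $-k,\dots,0$ forming a run.

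The energy increments and their expected sums are
$$X_t=-\Delta_t1\{y_t\text{ is accepted}\},\qquad M_n(s)=\mathbb E\sum_{t=1}^nX_t .$$

**Proposition 2.** *Under Assumption 1 there is a continuous function $F_\ell$ on $[0,\infty)$ such that $\sup_n|M_n(s)-nF_\ell(s)|$ is bounded on bounded sets of $s$. The map $\ell\mapsto F_\ell(1)$ is real analytic on $(0,\infty)$.*

We call $F_\ell$ the *drift*. To see why it need not vanish at $s=1$, consider a delayed iteration with $u_t=u$. Its accepted value of $\Delta_t$ then has density proportional to
$$\exp\{-z^2/(2\xi^2\ell^2)-|z-u|/2\},$$
whose mean has the sign of $u$.

In the limit, $u_t$ is independent of $\Delta_t$, so the surrogate carries no information about the proposal. When rejections are frequent, the neighbours of a proposal are the current point and earlier rejected proposals, which have low density. The surrogate is then too pessimistic, the second stage compensates by being lenient, and the energy rises.

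**Proposition 3.** *Under Assumptions 1 and 2, $F_\ell(1)>0$ for all sufficiently large $\ell$. Consequently the set*
$$\mathcal E=\{\ell>0:F_\ell(1)=0\}$$
*has only finitely many points in $[\ell_0,\infty)$, for each $\ell_0>0$.*

### 3.2 Theory and guidance

Our first theorem shows that the algorithm spends very little time where the drift is non-zero. For a constant $\kappa>0$, write
$$N_d=(\kappa d)^{d/2}.$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $I\subset[0,\infty)$ be a compact interval on which $F_\ell$ has no zero. There are $C,c,\kappa,\delta>0$ such that, for every initial state with at most $N_d$ known points and every $n\le N_d$,*
$$\sum_{t=1}^n\mathbb P(s_t\in I)\le Cd+ne^{-cd}.\tag{3}$$
*The bound remains true if each $p_i$ is changed by at most $\delta$.*

The initial store is arbitrary. It may come from a pilot run or from a design, and it may depend on $\theta_0$.

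Let $\mu_t$ be the law of $\theta_t$, and define
$$t_{\rm burn}=\inf\{n:\|\mu_t-\pi\|_{TV}\le1/4\text{ for all }t\ge n\}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\ell\notin\mathcal E$. There are $C,c,\kappa>0$ such that the following hold for any random initial state with at most $N_d$ known points.*

*(a) For every $n\le N_d$,*
$$\Big\|\frac1n\sum_{t=1}^n\mu_t-\pi\Big\|_{TV}\ge1-\frac{Cd}n-e^{-cd}.\tag{4}$$
*Moreover, $t_{\rm burn}\ge N_d$.*

*(b) If $s_0\le2$ or $\theta_0\sim\pi$, then $t_{\rm burn}\le d^{5d}$, and hence $\log t_{\rm burn}=\Theta(d\log d)$.*

We next let the adaptation diminish. Part (a) below concerns the family of sequences used in the experiments of SGH.

**Theorem 3.** *Suppose that Assumption 2 holds, that the counter starts at zero and that at most $e^d$ points are known initially. For all $\ell$ outside a countable set, the following hold.*

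*(a) There are $\delta,\kappa>0$ such that, if $p_i=(1+c_0i)^{-1}$ with $0<c_0\le\delta/d$, then $t_{\rm burn}\ge\min(\delta/c_0,N_d)$.*

*(b) There is a non-increasing sequence $p_i\to0$, not depending on $d$, for which $t_{\rm burn}\ge d^{(1/2-o(1))d}$.*

The lower bounds do not rely on the state space being unbounded.

**Corollary 1.** *Restrict $\pi$ to $[-d,d]^d$, rejecting proposals outside this box. Suppose that the initial known points lie in the box, and that either $s_0\le2$ or $\theta_0$ is drawn from the restricted target. Then Theorems 2(a) and 3 remain true.*

On the box the target and proposal densities are continuous and positive, so the minorisation condition of SGH holds. Corollary 1 therefore gives examples within the hypotheses of both their Theorem 1 and their Theorem 3.

These results have three practical consequences. Updating in batches of a fixed size does not remove the effect. Taking $c_0$ very small can force a burn-in of order $1/c_0$. On the other hand, by Proposition 1, freezing the surrogate and discarding a further $O(d^2\log d)$ iterations does remove it.

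## 4 The size of the error

The time average of $s_t$ is the usual estimate of the posterior second moment, averaged over coordinates, and should be close to $1$. For large scales we can identify the value that it takes.

Let $L=\log\{1+(k-1)/\sqrt2\}$, and let $s_*$ be the solution in $(1/2,\infty)$ of
$$\frac{4s(s-1)}{2s-1}=\frac{L}{1+\frac{\beta}{1-\beta}\exp\{(1-\frac1{2s})L\}}.\tag{5}$$
The left side increases from $-\infty$ to $\infty$ and vanishes at $1$. The right side is positive and decreasing. Hence the solution is unique and $s_*>1$.

**Theorem 4.** *Consider the recomputed version with $\xi=1$, under Assumption 1. For each $\eta>0$ and each sufficiently large fixed $\ell$ there are $C,c,\kappa>0$ with the following property. If $s_0\le2$, at most $N_d$ points are known initially and $n\le N_d$, then*
$$\frac1n\sum_{t=1}^n\mathbb E|s_t-s_*|\le\eta+\frac{Cd}n+e^{-cd}.$$

As $\beta\downarrow0$, $s_*$ tends to $(2+L+\sqrt{4+L^2})/4$. Table 1 gives $s_*$ for the values of $k$ considered by SGH.

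| | $k=2$ | $k=5$ | $k=10$ | $k=15$ |
|---|---|---|---|---|
| $\beta=0.05$ | 1.14 | 1.38 | 1.56 | 1.65 |
| $\beta\downarrow0$ | 1.15 | 1.44 | 1.71 | 1.88 |

*Table 1: The solution $s_*$ of (5). The true variance is 1.*

## 5 Discussion

We have shown that learning a nearest-neighbour surrogate can turn a polynomial burn-in into one of order $\exp\{\Theta(d\log d)\}$. The horizon $N_d$ has a geometric meaning. Up to the value of $\kappa$, it is the number of balls of fixed radius needed to cover the bulk of $\pi$. Before that many points are stored, the chain rarely comes near an old evaluation, and the surrogate reflects only its own recent moves.

The results have several limitations.

- They are asymptotic in $d$, and do not call into question the low-dimensional experiments of SGH.
- We have not located $\mathcal E$. Theorem 2 covers all but finitely many scales near the customary $\ell=2.38$, but does not certify that particular value.
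- The values in Table 1 are large-scale limits. They are not predictions for an optimally tuned chain.
- Merging of stored points is not covered. A merge radius larger than the length of a step changes the limit chain.

Two questions remain open: the constant in $\log t_{\rm burn}=\Theta(d\log d)$, and how small the adaptation probability must be, as a function of $d$, for the effect to disappear.

---

# Supplementary material

## A Bounds that hold for any surrogate

### A.1 Preliminaries

We repeatedly use the inequality $\alpha(u,z)\le\alpha(0,z)=1\wedge e^z$. In $\mathbb R^d$,
$$\Delta_t=-\lambda a_t\,\theta_{t-1}\cdot Z_t-\tfrac12\lambda^2a_t^2\|Z_t\|^2.\tag{A.1}$$
Given $\|Z_t\|$, the first term is non-negative with probability at least $1/2$. By Jensen's inequality, a fixed iteration is therefore accepted with probability at least $\alpha_0=\frac12e^{-\ell^2/2}$, from any state. By (2), the same bound holds for the limit chain.

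Under Assumption 1, from any state, the next $b+k$ iterations contain a run with probability at least $(\beta\alpha_0)^{b+k}p_{i_*}$. Hence the time $\tau$ until a new run is completed satisfies
$$\mathbb P(\tau>n)\le Ce^{-cn}\tag{A.2}$$
for both chains, uniformly in the state, in $d$ and in $s$.

Let $\zeta_t$ be the component of $Z_t$ along $-\theta_0$, or along any fixed direction if $\theta_0=0$. If $s_0\le S$, then
$$Y:=\max_{t\le T}|H_t-H_0|\le\xi\ell\sqrt S\sum_{t\le T}|\zeta_t|+\frac{T\xi^2\ell^2}{2d}\sum_{t\le T}\|Z_t\|^2.$$
Thus, for fixed $T$ and $S$,
$$\mathbb Ee^{2Y}\le C.\tag{A.3}$$

**Lemma 1.** *There is an $S\ge2$ such that, for any sequence $(p_i)$ and any initial state with $s_0\le2$,*
$$\mathbb P(s_t>x)\le Ce^{(S-x)d/4}\qquad\text{for all }t\text{ and }x.$$

*Proof.* Following Roberts and Tweedie (1996), put $V_t=e^{H_t/2}$. Given the past, the mean of $V_t/V_{t-1}-1$ is at most
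$$\mathbb E\big[(e^{\Delta_t/2}-e^{\Delta_t})1\{\Delta_t<0\}\big]-\beta\,\mathbb E\big[(1-e^{-\Delta_t/2})1\{\Delta_t>0\}\mid\text{fixed}\big].$$
This is always at most $1$.

Given $a_t$, the first term of (A.1) is $N(0,a_t^2\ell^2s_{t-1})$, and the second has bounded absolute mean. So the displayed expression tends to $-\beta/2$ as $s_{t-1}\to\infty$, uniformly in $d$. For $S$ large enough,
$$\mathbb EV_t\le(1-\beta/4)\mathbb EV_{t-1}+2e^{Sd/4}.$$
Hence $\sup_t\mathbb EV_t\le Ce^{Sd/4}$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Proposition 1

Let $P$ be the random walk Metropolis kernel for $\pi$ with proposal variance $\lambda^2I_d$. Theorem 1 of Andrieu et al. (2024), applied to the standard Gaussian, states that the norm of $P$ on the mean-zero functions in $L^2(\pi)$ is at most $1-\gamma_d$, where
$$\gamma_d=1.972\times10^{-4}\,\ell^2e^{-2\ell^2}/d.$$
For fixed $h$ the delayed-acceptance kernel is $\pi$-reversible, so the corresponding norm of $P_h$ is at most $1-\beta\gamma_d$.

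Started from $\theta$, the chain first moves at a geometric time with parameter at least $\beta\alpha_0$, and its destination is independent of that time. Since $\alpha(u,z)\le e^z$, the destination has density at most $\lambda^{-d}e^{Sd/2}/(\beta\alpha_0)$ with respect to $\pi$. Therefore
$$\|P_h^n(\theta,\cdot)-\pi\|_{TV}\le(1-\beta\alpha_0)^{\lfloor n/2\rfloor}+e^{Cd\log d}(1-\beta\gamma_d)^{n/2},$$
which gives the result. ∎

## B Proofs of Propositions 2 and 3

We first check that $Q$ breaks all ties almost surely. The difference $Q(y-v)-Q(y-v')$ is a non-degenerate Gaussian variable unless $y-v=\pm(y-v')$. For $v\ne v'$, that would make $y$ the midpoint of $v$ and $v'$. This is impossible, because the $t$th coordinate of every point is $0$ or $a_t$.

### B.1 Proof of Proposition 2

**Regeneration.** Suppose that a run leaves a point $x$ and visits $x^1,\dots,x^{k+1}$. Let $v$ be any point known before the run, and let $y$ be $x^{k+1}$ or any later proposal. By orthogonality,
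$$\|y-v\|^2\ge\|y-x\|^2\ge\|y-x^j\|^2+1,\qquad j=1,\dots,k.\tag{B.1}$$
The points $x^1,\dots,x^k$ are stored before $x^{k+1}$ is proposed. So $v$ is never used again, and it does not affect the cached value at $x^{k+1}$.

Let $\tau_0=0$, and let $\tau_j$ be the end of the first run that begins after $\tau_{j-1}$. The event $\{\tau_j=t\}$ is determined by three things:

- the history up to time $t-k-1$;
- the event that iterations $t-k,\dots,t$ are fixed and accepted;
- the transfer indicators of iterations $t-k,\dots,t-1$.

Fixed iterations do not use $G$ to decide acceptance. Given $\{\tau_j=t\}$, therefore, $\Delta_{t-k},\dots,\Delta_t$ are independent and each has the law of an accepted fixed increment. The entries of $G$ with both indices at least $t-k$, the transfer coin at time $t$ and all later inputs keep their original laws.

Only ratios of density values enter the algorithm. It follows that the process after $\tau_j$ is a copy of the limit chain and is independent of $\tau_j$. This is regeneration in the wide sense (Thorisson, 2000).

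**The drift.** Define
$$F_\ell(s)=\frac{\mathbb E\sum_{t=1}^{\tau_1}X_t}{\mathbb E\tau_1}.$$
We have $|X_t|\le|\Delta_t|$, and $\Delta_t$ is independent of $\{\tau_1\ge t\}$. With (A.2), this shows that $F_\ell$ is well defined and bounded on bounded sets.

The sum $Y_j=\sum_{\tau_{j-1}<t\le\tau_j}\{X_t-F_\ell(s)\}$ has mean zero and is independent of $\tau_{j-1}$. Let $\tau'$ be the first $\tau_j$ that is at least $n$. Then
$$\mathbb E\sum_{t=1}^{\tau'}\{X_t-F_\ell(s)\}=\sum_{j=1}^n\mathbb E[Y_j1\{\tau_{j-1}<n\}]=0.$$
By (A.2), the terms with $n<t\le\tau'$ contribute at most $C\sum_{t>n}\mathbb P(\tau'\ge t)\le C$ in absolute value. Hence $|M_n(s)-nF_\ell(s)|\le C$ on bounded sets of $s$.

**Continuity.** Hold all random inputs fixed and let $s'\to s$. Almost surely no $U_t$ equals either threshold in Step 4 at parameter $s$. By induction, the decisions up to time $n$, including those of the initial run, eventually agree at $s'$ and $s$. Dominated convergence shows that $M_n$ is continuous. So is $F_\ell$, which is the locally uniform limit of $M_n/n$.

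**Analyticity.** Take $s=1$, and let $f_\sigma$ be the $N(-\sigma^2/2,\sigma^2)$ density. Remove the initial conditioning, and let $B$ be the event that iterations $-k,\dots,0$ form a run. Then
$$F_\ell(1)=\frac{\sum_{n\ge1}\mathbb E_\ell[1_B1\{\tau_1\ge n\}X_n]}{\sum_{n\ge1}\mathbb E_\ell[1_B1\{\tau_1\ge n\}]}.\tag{B.2}$$

Given the $\Delta_t$ and the other inputs, the trajectory does not involve $\ell$. Fix $\ell_0>0$. The $n$th term of either series can be written as an expectation under $\ell_0$ by inserting the factor
$$\prod_{t=-k}^nW_t(\ell),\qquad W_t(\ell)=\frac{f_{a_t\ell}(\Delta_t)}{f_{a_t\ell_0}(\Delta_t)}.$$
The $W_t$ are independent and identically distributed, and they are holomorphic in $\ell$ near $\ell_0$. A Gaussian integral shows that $\mathbb E_{\ell_0}|W_t(\ell)|^2\to1$ as $\ell\to\ell_0$ in $\mathbb C$.

Given $\varepsilon>0$, the Cauchy–Schwarz inequality and (A.2) therefore bound the $n$th term by $Ce^{-cn/2}(1+\varepsilon)^{n/2}$ on a small complex disc about $\ell_0$. Each term is holomorphic there, by the theorems of Fubini and Morera. For small $\varepsilon$ both series converge uniformly. The denominator of (B.2) is positive at $\ell_0$, so the ratio is analytic near $\ell_0$. ∎

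### B.2 The surrogate at large scales

Put
$$L(a)=\log\Big\{1+\frac{(k-1)a}{\sqrt{1+a^2}}\Big\}.$$
This is positive and strictly increasing in $a$, and $L(1)=L$.

**Lemma 2.** *Fix $\varepsilon>0$ and $S<\infty$. For all sufficiently large $\ell$, all $s\le S$ and all sufficiently large $t$ (depending on $\ell$ and $s$), the following has probability at least $1-\varepsilon$ given the type of iteration $t$: the point $x_{t-1}$ is stored, and*
$$\big|\log\{h(y_t)/\pi(x_{t-1})\}+L(a_t)\big|\le\varepsilon.$$

*Proof.* Write $a=a_t$ and $x=x_{t-1}$. Call iteration $j$ *eligible* if $U_j\le e^{\Delta_j}$. Every accepted iteration is eligible, and every fixed eligible iteration is accepted.

Let $r$ be the probability that a fixed iteration is eligible. Then $r\to0$ as $\ell\to\infty$, uniformly in $s\le S$. For each $\zeta$ the function $\sigma\mapsto\min(0,\sigma\sqrt s\,\zeta-\sigma^2/2)$ is non-increasing on $[0,\infty)$. So a delayed iteration is eligible with probability at most $r$.

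Choose $K>0$ with $ke^{-K}\le\varepsilon$. Call $j\in\{1,\dots,t-1\}$ *heavy* if both of the following hold:

- iteration $j$ is eligible, or $\Delta_j>-K$;
- no iteration strictly between $j$ and $t$ is fixed and eligible.

Since $\mathbb P(\Delta_j>-K)\le e^Kr$, the expected number of heavy indices is at most
$$(1+e^K)r\sum_{n\ge0}(1-\beta r)^n=(1+e^K)/\beta .$$
The set of heavy indices is independent of $G$.

Define $\Gamma_j^\pm=G_{jj}\pm2aG_{tj}$, which are $N(0,2+4a^2)$ variables. Consider these events.

1. Every heavy $j$ has $\min(\Gamma_j^+,\Gamma_j^-)\ge-K'$.
2. At least $k-1$ of the iterations $j=t-2m,\dots,t-m-1$ are fixed and have $\Gamma_j^-<-K'$.
3. A transfer occurs during iterations $t-m,\dots,t-1$.
4. None of the iterations $t-2m,\dots,t-1$ is eligible.
5. Some iteration in $1,\dots,t-1$ is fixed and eligible.

Each can be given probability at least $1-\varepsilon/5$. First choose $K'$ for event 1, using a union bound. Next choose $m$ for events 2 and 3. For event 3, note that from any state the next $b$ iterations contain a transfer with probability at least $\beta^bp_{i_*}$. Neither choice depends on $\ell$ or $s$. Finally take $\ell$ large for event 4, and then $t$ large for event 5.

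Suppose that all five events occur. Then $x$ is stored, and so are the proposals in event 2, which were made from $x$ and rejected. Since $\|y_t-v\|^2=a^2+\|x-v\|^2$ for every stored $v$, the nearest neighbour of $y_t$ is $x$.

Every other stored point has $\|x-v\|\ge1$, with equality in only two cases.

- The point is a rejected fixed proposal $v=x+e_j$. Then $Q(y_t-v)=a^2G_{tt}+\Gamma_j^-$.
- The point is the predecessor $v=x-e_j$ of $x$. Then $Q(y_t-v)=a^2G_{tt}+\Gamma_j^+$, and $j$ is heavy.

By events 1 and 2, the other $k-1$ neighbours are at distance $1$ from $x$ and have indices that are not heavy. They are therefore rejected proposals with $\Delta_j\le-K$. Summing over these indices,
$$\frac{h(y_t)}{\pi(x)}=\frac{a^{-1}+(1+a^2)^{-1/2}\sum_je^{\Delta_j}}{a^{-1}+(k-1)(1+a^2)^{-1/2}}\in\big[e^{-L(a)},\,(1+\varepsilon)e^{-L(a)}\big].\qquad∎$$

### B.3 Proof of Proposition 3

For $s>0$ put $\nu=1/(2s)$. The $N(-\sigma^2/2,\sigma^2s)$ density satisfies
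$$f_\sigma(z)=f_\sigma(0)\exp(-\nu z-\nu z^2/\sigma^2).\tag{B.3}$$
Let $D_\sigma(u)=-\int z\,\alpha(u,z)f_\sigma(z)\,dz$. As $u_t$ is independent of $\zeta_t$,
$$\mathbb EX_t=\beta D_\ell(0)+(1-\beta)\,\mathbb E[D_{\xi\ell}(u_t)\mid\text{delayed}].\tag{B.4}$$
By Proposition 2, $F_\ell(s)$ is the Cesàro limit of (B.4).

Since $\alpha(u,z)\le1\wedge e^z$, dominated convergence gives, as $\sigma\to\infty$,
$$\frac{D_\sigma(u)}{f_\sigma(0)}\to D_\infty(u):=-\int z\,\alpha(u,z)e^{-\nu z}\,dz.\tag{B.5}$$
The convergence is uniform in $u\in\mathbb R$ and in $\nu$ in compact subsets of $(0,1)$. On such sets the limit is bounded and jointly continuous.

Now take $s=1$. Then
$$\alpha(u,z)e^{-z/2}=e^{-|u|/2-|z-u|/2}.$$
Hence $D_\ell(0)=0$ exactly, and $D_\infty(u)=-4ue^{-|u|/2}$.

**Recomputed version.** By Lemma 2, at a delayed iteration $u_t\to-L(\xi)$ in probability as $t\to\infty$ and then $\ell\to\infty$. Thus
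$$F_\ell(1)/f_{\xi\ell}(0)\to4(1-\beta)L(\xi)e^{-L(\xi)/2}>0.$$

**Cached version with $\xi>1$.** Fixed and delayed iterations are eligible with probabilities $r=2\Phi(-\ell/2)$ and $r'=2\Phi(-\xi\ell/2)$, where $\Phi$ is the standard normal distribution function. Let $J$ be the last fixed eligible iteration before $t$.

The expected number of delayed eligible iterations between $J$ and $t$ is at most $r'/(\beta r)$, which tends to zero. So $J$ is the last accepted iteration with probability tending to one.

Given that iteration $j$ is fixed, the event in Lemma 2 at time $j$ is independent of $\{J=j\}$. The conclusion of that lemma therefore holds at $J$, as well as at $t$, with probability tending to one. In probability,
$$u_t=\Delta_J-m+o(1),\qquad m=L(\xi)-L(1)>0.$$

The density of $\Delta_J$ is proportional to $\exp\{-|z|/2-z^2/(2\ell^2)\}$ and converges to $\frac14e^{-|z|/2}$. Hence
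$$\frac{F_\ell(1)}{f_{\xi\ell}(0)}\to-(1-\beta)\int ue^{-|u|/2-|u+m|/2}\,du=\tfrac12(1-\beta)m(m+2)e^{-m/2}>0.$$
The last equality holds because the exponential factor is symmetric about $-m/2$ and has integral $(m+2)e^{-m/2}$.

In both cases $F_\ell(1)$ is analytic in $\ell$ and positive for large $\ell$. Its zeros are thus bounded above and have no accumulation point in $(0,\infty)$. ∎

## C Proof of Theorem 1

Call a state *$R$-sparse* if at most $d$ known points lie within distance $R$ of the current point. We show that states are sparse for a very long time, and that from a sparse state the energy drifts as it does in the limit chain.

### C.1 Old points are far away

**Lemma 3.** *For each $R$ there are $\kappa,c>0$ with the following property. If at most $N_d$ points are known initially and $d<t\le N_d$, then the state at time $t$ is $R$-sparse with probability at least $1-e^{-cd}$.*

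*Proof.* Condition on the state at time $t-d$, when at most $2N_d$ points are known. At most $d$ further points become known by time $t$. It suffices to show that none of the earlier points lies within $R$ of $\theta_t$.

The number of acceptances in these $d$ iterations stochastically dominates a $\mathrm{Binomial}(d,\beta\alpha_0)$ variable. It is at least $\beta\alpha_0d/2$, except with probability $e^{-cd}$.

Fix a deterministic set $A$ of at least $\beta\alpha_0d/2$ of these iterations. Given the iteration types, $\sum_{j\in A}\lambda a_jZ_j$ is an isotropic Gaussian vector with coordinate variance at least $\sigma_0^2=\ell^2\beta\alpha_0/2$. Bound its density by the maximum value, and use $\Gamma(d/2+1)\ge\{d/(2e)\}^{d/2}$ in the volume of a ball. The vector then falls in any given ball of radius $R$ with probability at most
$$\{eR^2/(\sigma_0^2d)\}^{d/2}.$$

A union bound over the earlier points and the at most $2^d$ sets $A$ gives $2(4e\kappa R^2/\sigma_0^2)^{d/2}$. This is at most $e^{-d}$ when $\kappa$ is small. ∎

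### C.2 Convergence to the limit chain

**Lemma 4.** *Fix $n\ge0$ and put $T=n+k+1$. For each $d$ take a state whose counter is congruent to $i_*-k$ and which has at most $2d$ known points within $4\xi\ell T$ of $\theta_0$. Suppose that $s_0\to s$. Condition on iterations $1,\dots,k+1$ forming a run, and on any possible values of the first $k-1$ transfer indicators. Then the conditional mean of $H_T-H_{k+1}$ tends to $M_n(s)$.*

*Proof.* We begin without the conditioning. Define $\zeta_t$ as in Appendix A.1, and for $t,j\le T$ put
$$G^d_{tj}=(Z_t\cdot Z_j-d\,1\{t=j\})/\sqrt d .$$
Deleting the component $\zeta_t$ from each $Z_t$ changes $G^d$ by $O(d^{-1/2})$ in probability. By the central limit theorem, $(\zeta,G^d)$ therefore converges in law to the independent pair $(\zeta,G)$.

Call the initially known points *old*. Let $\varepsilon_d$ be the maximum of
$$|\lambda Z_t\cdot(v-\theta_0)|/\|v-\theta_0\|$$
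over $t\le T$ and old points $v\ne\theta_0$ within $4\xi\ell T$ of $\theta_0$. This is a maximum of at most $2dT$ absolute values of $N(0,\ell^2/d)$ variables, so $\varepsilon_d\to0$ in probability.

By Skorokhod's representation we may take these convergences to be almost sure. We use the same iteration types, uniforms and transfer coins for all $d$.

*New points.* Every new point has the form $\theta_0+\lambda\sum_tw_tZ_t$, with $w$ in a finite set. For any $w$,
$$\Big\|\lambda\sum_tw_tZ_t\Big\|^2=\ell^2\Big(\|w\|^2+d^{-1/2}\sum_{t,j}G^d_{tj}w_tw_j\Big).\tag{C.1}$$
Hence distances between new points converge to $\ell$ times the distances in the limit chain. Their order is eventually the order in the limit chain, including its rule for ties. By (A.1), each $\Delta_t$ converges to the value in (2), whatever the earlier decisions.

*Old points.* Eventually every new point $y$ has $\|y-\theta_0\|\le2\xi\ell T$. If an old point $v$ is further than $4\xi\ell T$ from $\theta_0$, then $\|y-v\|\ge\|y-\theta_0\|$. Otherwise, expanding the square gives
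$$\|y-v\|^2\ge\|y-\theta_0\|^2-(\xi T\varepsilon_d)^2 .$$

Suppose that the first $k+1$ iterations form a run, and let $y$ be its last point or a later proposal. By (B.1) and (C.1), the first $k$ points of the run are at squared distance at most $\|y-\theta_0\|^2-\ell^2+o(1)$ from $y$. So, eventually, no old point is among the $k$ neighbours of $y$.

*Conclusion.* The weights in (1) do not change when all distances are multiplied by $\ell$. Almost surely no $U_t$ equals a limiting threshold. By induction on $t$, all decisions eventually agree with those of the limit chain, and the energy increments converge.

The conditioning event has positive limiting probability, and its indicator converges almost surely. The first $k-1$ transfer indicators do not affect the state at the end of the run. Finally, (A.3) gives uniform integrability. ∎

**Lemma 5.** *Let $F_\ell>0$ on a compact interval $I'$. There are $T,R,\delta>0$ such that $\mathbb E[H_T-H_0]\ge1$ from every $R$-sparse state with $s_0\in I'$, even if each $p_i$ is changed by at most $\delta$. If $F_\ell<0$ on $I'$, the same holds for $\mathbb E[H_0-H_T]$.*

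*Proof.* We treat $F_\ell>0$, the other case being symmetric. Begin with the unperturbed sequence. Fix $T$, put $R=6\xi\ell T$, and take any sequence of $R$-sparse states with $d\to\infty$ and $s_0\to s\in I'$. Let $\tau$ be the end of the first new run.

By (A.1), the conditional mean of $|\Delta_t|$ given the past is at most $\xi\ell\sqrt{s_{t-1}}+\xi^2\ell^2/2$. Also $\sqrt{s_{t-1}}\to\sqrt s$ in $L^1$ for $t\le T$. With (A.2), this gives
$$\limsup_d\mathbb E|H_{\tau\wedge T}-H_0|\le C_1,$$
where $C_1$ does not depend on $T$.

Let $k+1\le t<T$. With probability tending to one, $\|\theta_{t-k-1}-\theta_0\|\le2\xi\ell T$. In that case at most $d+T\le2d$ known points lie within $4\xi\ell T$ of $\theta_{t-k-1}$. Given the history to time $t-k-1$, the event $\{\tau=t\}$ is a disjoint union, possibly empty, of conditioning events of the kind in Lemma 4.

That lemma holds along every admissible sequence of states, and (A.3) controls the remaining event. Hence
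$$\mathbb E[(H_T-H_t)1\{\tau=t\}]=\mathbb P(\tau=t)M_{T-t}(s)+o(1).$$
Summing over $t$, and using Proposition 2 and (A.2), we find
$$\liminf_d\mathbb E[H_T-H_0]\ge T\min_{I'}F_\ell-C_2,$$
where $C_2$ does not depend on $T$.

Choose $T$ so that the right side is at least $3$. The sequence was arbitrary and $I'$ is compact. So, for large $d$, the mean is at least $2$ from every state under consideration.

The perturbed and unperturbed algorithms can be coupled to agree for $T$ iterations, except with probability $T\delta$. By (A.3) and the Cauchy–Schwarz inequality their means differ by at most $C\sqrt\delta$, which is below $1$ for small $\delta$. ∎

### C.3 The occupation bound

The last step is an exponential drift argument in the manner of Hajek (1982). Suppose that $F_\ell>0$ on $I$. If $F_\ell<0$, replace $\varphi$ by $-\varphi$ below.

Choose $\eta>0$ so that $F_\ell>0$ on $I'=\{s\ge0:\operatorname{dist}(s,I)\le2\eta\}$. Take $T,R,\delta$ from Lemma 5, and then $\kappa$ from Lemma 3. For a constant $\gamma\in(0,1]$, let $\varphi$ satisfy
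$$\varphi'(x)=\exp\{-\gamma\operatorname{dist}(x,\tfrac d2I)\}.$$
Then $\sup\varphi-\inf\varphi\le Cd$, and
$$|\varphi(x+y)-\varphi(x)-\varphi'(x)y|\le\gamma\varphi'(x)y^2e^{|y|}.\tag{C.2}$$

Consider the conditional mean of $\varphi(H_{t+T})-\varphi(H_t)$ given the state at time $t$. There are three cases.

1. *The state is $R$-sparse and $s_t\in I'$.* For small $\gamma$, Lemma 5, (A.3) and (C.2) show that the mean is at least $\frac12\varphi'(H_t)\ge\frac121\{s_t\in I\}$.
2. *We have $s_t\notin I'$.* Except with probability $e^{-cd}$, $|\sqrt{s_{t+T}}-\sqrt{s_t}|\le2\xi\ell T/\sqrt d$. The whole interval between $s_t$ and $s_{t+T}$ is then at distance at least $\eta$ from $I$, so $\varphi$ changes by at most $\gamma^{-1}e^{-\gamma\eta d/2}$. The mean is thus at least $-Cde^{-cd}$.
3. *The state is not $R$-sparse.* The mean is at least $-Cd$. By Lemma 3, this case has probability at most $e^{-cd}$ when $d<t\le N_d$.

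After decreasing $c$ we obtain, for $d<t\le n$,
$$\mathbb P(s_t\in I)\le2\,\mathbb E[\varphi(H_{t+T})-\varphi(H_t)]+e^{-cd}.$$
On summing over $t$, the expectations telescope to at most $T(\sup\varphi-\inf\varphi)\le Cd$. The first $d$ iterations contribute at most $d$. This proves (3). ∎

## D Proofs of Theorems 2, 3 and 4 and of Corollary 1

### D.1 Proof of Theorem 2(a)

Since $F_\ell$ is continuous and $F_\ell(1)\ne0$, Theorem 1 applies to $I=[1-\eta,1+\eta]$ for some $\eta>0$. The set $\{\theta:\|\theta\|^2/d\in I\}$ has $\pi$-probability at least $1-e^{-cd}$. Together with (3), this gives (4).

If $t_{\rm burn}\le n/2$, then the left side of (4) is at most $5/8$. Taking $n=\lfloor N_d\rfloor$ therefore shows that $t_{\rm burn}>\lfloor N_d\rfloor/2$. Halving $\kappa$ gives the stated bound. ∎

### D.2 Proof of Theorem 2(b)

We may assume that $s_0\le2$, since this has probability $1-o(1)$ under $\pi$. Take $S$ from Lemma 1, put $\rho^2=(S+8)d$, and write $B_\rho$ for the ball of radius $\rho$ about the origin. Then
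$$\mathbb P(\theta_t\notin B_\rho)\le Ce^{-2d}\qquad\text{for all }t.\tag{D.1}$$
Cover $B_{2\rho}$ by $\exp\{O(d\log d)\}$ balls of radius $\varepsilon=d^{-4}$ with centres in $B_{2\rho}$.

**Reaching one ball.** Let $D$ be a covering ball and let the current point be $\theta\in B_\rho$. The probability that the next $d$ iterations are fixed and accepted, and end in $D$, is
$$\beta^d\int_D N(y;\theta,\ell^2I_d)\;\mathbb E^{\theta\to y}\prod_{j=1}^d(1\wedge e^{\Delta_j})\,dy.\tag{D.2}$$
Here $N(y;\theta,\ell^2I_d)$ is the Gaussian density, and the expectation is over the Gaussian random walk bridge from $\theta$ to $y$.

Under the bridge, $\Delta_j=-A\cdot M$, where $A$ is the $j$th increment and $M$ is the midpoint of that step. The coordinate pairs $(A_i,M_i)$ are independent and Gaussian, with
$$\|\mathbb EA\|\le C/\sqrt d,\quad\|\mathbb EM\|\le C\sqrt d,\quad\operatorname{Var}A_i\le\ell^2/d,\quad\operatorname{Var}M_i\le\ell^2.$$
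A coordinate of the bridge has variance $\ell^2j(d-j)/d^2$ at step $j$. The covariance of $A_i$ and $M_i$ is half the difference of two consecutive such variances, so it is at most $\ell^2/d$ in absolute value.

It follows that $|\mathbb E\Delta_j|\le C$ and
$$\operatorname{Var}\Delta_j\le C\sum_i\{(\mathbb EA_i)^2+(\mathbb EM_i)^2/d+1/d\}\le C.$$
By Jensen's inequality, the expectation in (D.2) is at least $\exp(-\sum_j\mathbb E|\Delta_j|)\ge e^{-Cd}$.

The Gaussian density in (D.2) is at least $e^{-Cd}$, and $D$ has volume at least $(2\varepsilon/\sqrt d)^d$. A transfer follows within $b$ further iterations with probability at least $\beta^bp_{i_*}$. So a block of $d+b$ iterations that starts in $B_\rho$ stores a new point of $D$ with conditional probability at least
$$q=e^{-Cd}d^{-9d/2}.$$

**Filling every ball.** Let $n\ge d^{5d}$. Divide the first $n-2d^3$ iterations into $J$ complete blocks of length $d+b$. By (D.1) and Markov's inequality, at least half of these blocks start in $B_\rho$, with probability $1-o(1)$.

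The probability that this happens and a given ball receives fewer than $k$ points is at most
$$k(1-q)^{\lfloor J/(2k)\rfloor}\le\exp(-d^{d/3}).$$
Hence, with probability $1-o(1)$, every covering ball contains $k$ stored points by time $n-2d^3$. From then on, the $k$ neighbours of every $y\in B_{2\rho}$ lie within $2\varepsilon$ of $y$, so
$$|\log h(y)-\log\pi(y)|\le C\varepsilon\sqrt d=Cd^{-7/2}.\tag{D.3}$$

**Coupling.** With probability $1-o(1)$, all current points and proposals in the last $2d^3$ iterations lie in $B_{2\rho}$, and one of the first $d^3$ of these proposals is accepted. That acceptance renews any cached value. By (D.3), every delayed iteration among the last $d^3$ then has $|u_t-\Delta_t|\le Cd^{-7/2}$.

Start a chain with kernel $P_\pi$ at $\theta_{n-d^3}$, and drive it with the same random inputs. Since $|\alpha(u,z)-\alpha(z,z)|\le2|u-z|$, the two chains separate by time $n$ with probability at most $Cd^{-1/2}+o(1)$. Proposition 1 and (D.1) now give $\|\mu_n-\pi\|_{TV}=o(1)$, uniformly in $n\ge d^{5d}$. ∎

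### D.3 Proof of Theorem 3

Exclude the union, over $j\ge1$, of the sets $\mathcal E$ for the constant sequences $p_i=1/j$. This union is countable by Proposition 3. For the $j$th sequence, Theorem 1 applies to an interval $[1-\eta_j,1+\eta_j]$, with constants $C_j,c_j,\kappa_j,\delta_j$.

**(a)** Let $n=\lfloor\min\{\delta_1/c_0,(\kappa_1d)^{d/2}\}\rfloor$. The first $n$ iterations use only the $p_i$ with $i\le n$, and these satisfy $1-p_i\le c_0i\le\delta_1$. So (3), and hence (4), holds for this $n$.

If $c_0\le\delta/d$ with $\delta$ small enough, the right side of (4) exceeds $5/8$. Then $t_{\rm burn}>n/2$, as in Appendix D.1. Taking $\delta\le\delta_1/3$ and $\kappa=\kappa_1/2$ gives the claim.

**(b)** Put $n_{d,j}=\lfloor d^{(1/2-1/(4j))d}\rfloor$ and $\eta'_j=\min_{l\le j}\eta_l$. Choose $d_1<d_2<\cdots$ so that the following hold for all $d\ge d_j$ and $l\le j$:

- Theorem 1 is in force for the $l$th constant sequence;
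- $n_{d,j}+e^d\le(\kappa_ld)^{d/2}$;
- $C_ld/n_{d,j}+e^{-c_ld}\le1/(20j)$;
- the shell $\{\theta:|\|\theta\|^2/d-1|\le\eta_j'\}$ has $\pi$-probability at least $19/20$.

Let $i_0=0$ and $i_j=d_{j+1}^{\,d_{j+1}}$. Define $p_i=1/j$ for $i_{j-1}<i\le i_j$.

Suppose that $d_j\le d<d_{j+1}$, and put $n=n_{d,j}$. As $n\le i_j$, the first $n$ iterations use only the values $1,1/2,\dots,1/j$. The value $1/l$ is used on a single time interval, which begins at a stopping time. On that interval the chain coincides with one that uses the constant sequence $1/l$.

Apply Theorem 1 from each of these stopping times that occurs before time $n$. The expected fraction of the first $n$ iterations spent in the shell is then at most $1/20$. The left side of (4) is therefore at least $9/10$, so $t_{\rm burn}>n_{d,j}/2$. Since $j\to\infty$ with $d$, the claim follows. ∎

### D.4 Proof of Theorem 4

We may assume that $\eta<1/2$. We first show that, for large $\ell$,
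$$F_\ell(s)\ne0\qquad\text{whenever }|s-s_*|\ge\eta.\tag{D.4}$$
At $s=0$ every accepted move raises the energy, so $F_\ell(0)>0$. For $s>0$ we use $\nu=1/(2s)$.

**Extreme values of $\nu$.** Put
$$\Psi(w)=\int_0^\infty z\exp(-wz-\nu z^2/\ell^2)\,dz .$$
Since $\xi=1$, the acceptance probability given the past and $\Delta_t=z$ lies between $\beta(1\wedge e^z)$ and $1\wedge e^z$. By (B.3),
$$\beta\Psi(1-\nu)-\Psi(\nu)\le\frac{F_\ell(s)}{f_\ell(0)}\le\Psi(1-\nu)-\beta\Psi(\nu).$$

Let $0<\varepsilon<1/2$ and $\ell\ge1/\varepsilon$. In each case below, the lower bound comes from restricting the integral to $z\le1/\varepsilon$, where the exponent is at least $-2$.

- If $\nu\ge1-\varepsilon$, then $\Psi(\nu)\le4$ and $\Psi(1-\nu)\ge e^{-2}/(2\varepsilon^2)$.
- If $\nu\le\varepsilon$, then $\Psi(1-\nu)\le4$ and $\Psi(\nu)\ge e^{-2}/(2\varepsilon^2)$.

For a small fixed $\varepsilon$, the drift is thus positive in the first case and negative in the second.

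**The range $\varepsilon\le\nu\le1-\varepsilon$.** For $u\le0$ we have $\alpha(u,z)=e^u\wedge e^z$. Direct integration in (B.5) gives
$$D_\infty(u)=-\frac{e^{(1-\nu)u}\{u+g(s)\}}{\nu(1-\nu)},\qquad g(s)=\frac1\nu-\frac1{1-\nu}=\frac{4s(s-1)}{2s-1}.$$
By Lemma 2 and (B.4), uniformly in this range,
$$\frac{\nu(1-\nu)F_\ell(s)}{f_\ell(0)}\to(1-\beta)e^{-(1-\nu)L}\{L-g(s)\}-\beta g(s).$$
The limit is continuous and vanishes only where (5) holds. This proves (D.4).

Fix such an $\ell$, and take $S\ge s_*$ in Lemma 1. Apply Theorem 1 to the intervals $[0,s_*-\eta]$ and $[s_*+\eta,S+8]$, on which $|s-s_*|$ is bounded. Lemma 1 gives $\mathbb E[s_t1\{s_t>S+8\}]\le Ce^{-2d}$. All remaining values of $s_t$ contribute at most $\eta$. ∎

### D.5 Proof of Corollary 1

A draw from the restricted target has $s_0\le2$, except with probability $e^{-cd}$, so assume that $s_0\le2$. Drive the restricted and unrestricted algorithms with the same inputs. The normalising constant cancels in Algorithm 1, so they agree until a proposal leaves the box.

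This requires $\|\theta_{t-1}\|>d/2$ or $\xi\lambda\|Z_t\|>d/2$. By Lemma 1 and a Gaussian tail bound, at any one iteration these events have probability at most $e^{-cd^2}$ in total, for any sequence $(p_i)$. After decreasing $c$, the algorithms therefore agree for $d^d$ iterations, except with probability $e^{-cd^2}$.

The two targets also differ by at most $e^{-cd^2}$ in total variation. The proofs of Theorems 2(a) and 3 use fewer than $d^d$ iterations, so they carry over to the restricted target. ∎
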